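# Monotonicity of the Copula Entropy Beyond Total Positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a more dependent copula has a larger mutual information. Tenzer and Elidan proved that a totally positive (TP2) density suffices. They asked for necessary conditions and left the Plackett family unresolved. We give exact conditions in every dimension: stochastic monotonicity is necessary and sufficient under the regression dependence order, and TP2 under the supermodular order. We then strengthen the conclusion for all eight families listed by Tenzer and Elidan, and for the Plackett family. In each of them, every convex functional of the density grows as the parameter moves away from independence.

## 1 Introduction

Learning a graphical model often comes down to ranking pairs of variables by their mutual information. For continuous variables with copula $C$ and copula density $c$, this is the negative copula entropy

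$$I(C)=-H(c)=\int c\log c .$$

Estimating $I(C)$ is costly, while rank correlations such as Spearman's $\rho_s$ are cheap. It is therefore useful to know when the two give the same ranking.

Elidan [2012] conjectured that they do within several common families. Tenzer and Elidan [2013, Theorem 3.3] proved that $I(C_\theta)$ increases with $\theta$ whenever $C_\theta$ increases pointwise and has a TP2 density, and they applied this to eight families. Tenzer and Elidan [2016] extended the theorem to higher dimensions and to further Archimedean families, again through TP2. Cheng and Kim [2026] showed that mutual information is monotone in the order of Lehmann [1988], for finite experiments that are also assumed TP2. For elliptical families, Joe [1987] obtained the stronger property of majorization of the densities. Ansari and Rockel [2024] verify a majorization order for many families, but theirs compares conditional distribution functions and not densities.

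Tenzer and Elidan [2013] left two questions open. One is to find necessary conditions for monotonicity. The other concerns the Plackett family, which is not TP2 but appears monotone in simulations. They also stated that majorization fails for the Plackett family and for their non-Gaussian TP2 families.

We improve their theorem in both its hypothesis and its conclusion.

First, we characterize the copulas whose information cannot fall when dependence is increased (Theorem 3.2). Under the regression dependence order, TP2 can be replaced by the much weaker property of stochastic monotonicity, and by nothing weaker. Under the order used by Tenzer and Elidan, TP2 is necessary. Both statements hold in every dimension, need no smoothness or positivity, and constrain only the less dependent copula. The first gives monotonicity for a nonparametric class of extreme-value copulas that includes the Galambos and Hüsler–Reiss families.

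Second, we show that majorization does hold in all eight families and in the Plackett family (Theorem 4.2). Thus every $f$-divergence from independence is monotone in these families. In particular, this settles the Plackett question.

## 2 Background

We begin with the dependence properties and orders that we need. "Increasing" is meant weakly and coordinatewise, all functions are Borel, and $\bar u=1-u$. The symbols $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum.

### 2.1 Copulas and Positive Dependence

A copula $C$ is the distribution of a vector $\mathbf U=(U_1,\dots,U_n)$ with uniform marginals on $(0,1)$. We set $I(C)=\infty$ if $C$ has no density. With $\mathbf U_{<i}=(U_1,\dots,U_{i-1})$, the chain rule for mutual information reads

$$I(C)=\sum_{i=2}^n I(\mathbf U_{<i};U_i). \tag{1}$$

For $n=2$ we have $\rho_s(C)=12\iint C-3$.

**Definition 2.1:** A density $c$ is *TP2* if $c(x)c(y)\le c(x\wedge y)c(x\vee y)$ for almost every pair $(x,y)$.

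**Definition 2.2:** A vector $\mathbf X$ is *stochastically increasing (SI)* in $V$ if, outside a fixed null set of values $v$, the function $E[\varphi(\mathbf X)\mid V=v]$ is increasing for every bounded increasing $\varphi$. A copula is SI if $\mathbf U_{<i}$ is SI in $U_i$ for each $i\ge2$.

The stochastic order is determined by countably many upper sets, namely the finite unions of rational open upper orthants. So if $\mathbf X$ is not SI in $V$, there is an upper set $\mathcal A$ for which $P(\mathbf X\in\mathcal A\mid V=v)$ has no increasing version. For $n=2$, SI means that $C(u,v)$ is concave in $v$. TP2 implies SI, and the converse fails [Joe, 1997].

We will use the four functions theorem in the form given by Karlin and Rinott [1980].

**Theorem 2.3:** If nonnegative functions on a product of subsets of $\mathbf R$ satisfy $f_1(x)f_2(y)\le f_3(x\wedge y)f_4(x\vee y)$, then $\int f_1\int f_2\le\int f_3\int f_4$ for every $\sigma$-finite product measure.

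For Lebesgue measure the hypothesis is needed only almost everywhere (see also Batty and Bollmann [1980]). In one dimension, setting all four functions to zero outside their common points of approximate continuity makes it hold everywhere. The general case follows by integrating out one coordinate at a time.

### 2.2 Stochastic Orderings

**Definition 2.4:** $C\le_{sm}D$ if $\int\psi\,dC\le\int\psi\,dD$ for every bounded supermodular $\psi$, meaning that $\psi(x)+\psi(y)\le\psi(x\wedge y)+\psi(x\vee y)$.

For $n=2$ this is the pointwise, or PQD, order $C\le D$ [Shaked and Shanthikumar, 2007].

**Definition 2.5:** $C\le_{SI}D$ if there are increasing functions $T_i:(0,1)^i\to[0,1]$ such that, for $\mathbf U\sim C$, the variables $U_i'=T_i(U_1,\dots,U_i)$ have joint distribution $D$.

For bivariate copulas with positive densities, this is the regression dependence order of Yanagimoto and Okamoto [1969], which is also the order used by Lehmann [1988]. It implies the PQD order [Joe, 1997].

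**Definition 2.6:** A density $c$ is *majorized* by a density $d$, written $c\preceq d$, if $\int\phi(c)\le\int\phi(d)$ for every lower semicontinuous convex $\phi$ on $[0,\infty)$. A bivariate copula $C$ is a *garbling* of $D$ if there is a Markov chain $U\to V\to V'$ with $(U,V)\sim D$ and $(U,V')\sim C$.

## 3 Exact Conditions for Monotonicity of the Copula Entropy

This section matches each of the orders $\le_{SI}$ and $\le_{sm}$ with the dependence property that it requires. We then apply the result to extreme-value copulas.

### 3.1 SI and TP2 Characterize Entropy Ordering

The argument of Tenzer and Elidan uses $\log c$ as a supermodular test function, which is not possible without TP2. We use a change of variables instead, as in transport proofs of entropy inequalities [Talagrand, 1996].

**Lemma 3.1:** Let $h$ be increasing with values in $[0,1]$. Suppose that $V$ and $V'=h(\mathbf X,V)$ are uniform and have conditional densities given $\mathbf X$. If $\mathbf X$ is SI in $V$, then $I(\mathbf X;V)\le I(\mathbf X;V')$.

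**Proof:** Let $f,g$ be the conditional densities of $V,V'$, and let $F,G$ be their conditional distribution functions. Since $h(x,\cdot)$ is increasing and $G(\cdot\mid x)$ is continuous,

$$F(v\mid x)=G(h(x,v)\mid x).$$

Given $\mathbf X$, both $V$ and $V'$ avoid any prescribed null set. We may therefore differentiate at $v=V$ to get

$$f(V\mid\mathbf X)=g(V'\mid\mathbf X)\,\partial_vh(\mathbf X,V)\quad\text{almost surely.} \tag{2}$$

Put $m(v)=E[h(\mathbf X,v)\mid V=v]\in[0,1]$. For fixed $\varepsilon>0$, the SI property gives $E[h(\mathbf X,v+\varepsilon)\mid V=v]\le m(v+\varepsilon)$ for almost every $v<1-\varepsilon$. By Fatou's lemma,

$$E\,\partial_vh(\mathbf X,V)\le\liminf_{\varepsilon\downarrow0}\frac1\varepsilon\int_0^{1-\varepsilon}[m(v+\varepsilon)-m(v)]\,dv\le1 .$$

Now take logarithms in (2), use $\log t\le t-1$ on the last factor, and take expectations. Since $V$ and $V'$ are uniform, the result is $I(\mathbf X;V)\le I(\mathbf X;V')$. ∎

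We can now state the characterization.

**Theorem 3.2:** Let $C$ be an $n$-dimensional copula with $I(C)<\infty$.

(a) $I(C)\le I(D)$ for every copula $D\ge_{SI}C$ if and only if $C$ is SI.

(b) $I(C)\le I(D)$ for every copula $D\ge_{sm}C$ if and only if $c$ is TP2.

The "if" parts hold whenever $C$ has a density.

Sufficiency in (b) is the theorem of Tenzer and Elidan [2013, 2016]. We include their argument, with an approximation step that allows $c$ to vanish or be unbounded. The other three implications are new, to our knowledge.

**Proof:**

**Sufficiency in (a).** We may assume $I(D)<\infty$, so that $D$ has a density. Let $\mathbf U'$ be as in Definition 2.5. We claim that $\mathbf U_{<i}$ and $\mathbf U'_{<i}$ determine each other almost surely.

Suppose this holds for $i$. Then $U_i'$ has a conditional density given $\mathbf U_{<i}$. The intervals on which $T_i(\mathbf U_{<i},\cdot)$ is constant therefore have conditional probability zero. Hence $U_i$ can be recovered from $(\mathbf U_{<i},U_i')$, and the claim follows by induction.

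Lemma 3.1 now gives

$$I(\mathbf U'_{<i};U'_i)=I(\mathbf U_{<i};U'_i)\ge I(\mathbf U_{<i};U_i).$$

Summing over $i$ and using (1) proves $I(D)\ge I(C)$.

**Necessity in (a).** Suppose $\mathbf X=\mathbf U_{<i}$ is not SI in $V=U_i$. Choose an upper set $\mathcal A$ such that, with $B=1\{\mathbf X\in\mathcal A\}$, the function $a(v)=P(B=1\mid V=v)$ has no increasing version.

Let $A_1(v)=\int_0^va$, and let $\check A_1$ be its greatest convex minorant. The derivative $\check a=\check A_1'$ equals $a$ almost everywhere on the contact set. On each complementary interval it equals the average of $a$. There is at least one such interval, and $a$ is not constant on it.

Put $A_0(v)=v-A_1(v)$ and $\check A_0(v)=v-\check A_1(v)$, and define

$$h_1(v)=\max\{t:\check A_1(t)\le A_1(v)\},\qquad h_0(v)=\min\{t:\check A_0(t)\ge A_0(v)\}.$$

Both functions are increasing, and $h_0(v)\le v\le h_1(v)$. Thus $V'=h_B(V)$ is an increasing function of $(\mathbf X,V)$. By the quantile transform, $P(B=j,V'\le t)=\check A_j(t)$. So $V'$ is uniform and $P(B=1\mid V')=\check a(V')$.

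Strict concavity of the binary entropy gives $I(B;V')<I(B;V)$. Data processing gives $I(\mathbf X;V'\mid B)\le I(\mathbf X;V\mid B)$. Adding these, $I(\mathbf X;V')<I(\mathbf X;V)$.

Let $D$ be the distribution obtained by replacing $U_i$ with $V'$, so that $D\ge_{SI}C$. In (1), the terms before $i$ are unchanged and the $i$th term strictly decreases. The later terms cannot increase, by data processing. Hence $I(D)<I(C)$.

**Sufficiency in (b).** Let $P,Q$ be the masses that $C,D$ give to the cells of a dyadic grid. Then $P\le_{sm}Q$, and $P$ is TP2 by Theorem 2.3.

Pass each coordinate independently through the stochastic matrix $K(i,j)\propto\varepsilon^{(i-j)^2}$, with $0<\varepsilon<1$, and call the results $P_\varepsilon,Q_\varepsilon$. Since $K$ is positive and TP2, so is $P_\varepsilon$, again by Theorem 2.3. The rows of $K$ increase stochastically, so $K$ is realized by a random increasing map. Hence $P_\varepsilon\le_{sm}Q_\varepsilon$, and

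$$\sum P_\varepsilon\log P_\varepsilon\le\sum Q_\varepsilon\log P_\varepsilon\le\sum Q_\varepsilon\log Q_\varepsilon .$$

Let $\varepsilon\to0$ and then refine the grid. The relative entropies of $P$ and $Q$ with respect to the uniform distribution converge to $I(C)$ and $I(D)$.

**Necessity in (b).** Suppose $c$ is not TP2. For some $N$, there is a set $S$ of pairs $(x,y)$, of positive measure, on which:

- $c(x)c(y)>c(x\wedge y)c(x\vee y)$;
- all four values are at most $N$;
- $c(x),c(y)\ge1/N$.

The signed measure

$$\int_S(\delta_{x\wedge y}+\delta_{x\vee y}-\delta_x-\delta_y)\,dx\,dy$$

has zero marginals, and it gives a nonnegative integral to every bounded supermodular function. Each of its four parts has density at most $2^n$. It therefore has a bounded density $g$, which is negative only where $c\ge1/N$.

For small $\varepsilon>0$, the function $c+\varepsilon g$ is thus the density of a copula $D_\varepsilon\ge_{sm}C$. By convexity of $t\log t$ and monotone convergence,

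$$\lim_{\varepsilon\downarrow0}\frac{I(D_\varepsilon)-I(C)}\varepsilon=\int g\log c=\int_S\log\frac{c(x\wedge y)c(x\vee y)}{c(x)c(y)}\,dx\,dy\in[-\infty,0).$$

So $I(D_\varepsilon)<I(C)$ for small $\varepsilon$. ∎

The last step shows that, among bivariate copulas of finite information, every non-TP2 copula starts a PQD ordered family along which $\rho_s$ rises while $I$ initially falls.

### 3.2 Examples: Extreme-Value Copulas

Let $Z$ satisfy $Ee^Z=1$, and let it have distribution function $G$ and a positive continuous density $g$ on $\mathbf R$. With $x=-\log u$ and $y=-\log v$, the associated extreme-value copula is

$$C_G(u,v)=e^{-\ell(x,y)},\qquad \ell(x,y)=E\max(x,ye^Z).$$

**Corollary 3.3:** Suppose that $G_1$ is log-concave and more dispersed than $G_2$, meaning that $g_1\circ G_1^{-1}\le g_2\circ G_2^{-1}$. Then $I(C_{G_1})\le I(C_{G_2})$.

**Proof:** The function $\ell$ is convex and twice continuously differentiable, with $0\le\ell_y\le1$. So $C_G$ has a density, and $\partial_vC_G=e^{y-\ell}\ell_y$ increases with $y$. Thus $C_G$ is SI, as is known [Garralda Guillem, 2000]. By Theorem 3.2(a), it remains to prove $C_{G_1}\le_{SI}C_{G_2}$.

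Define $h$ by $\partial_uC_{G_2}(u,h(u,v))=\partial_uC_{G_1}(u,v)$. The map $(u,v)\mapsto(u,h(u,v))$ carries $C_{G_1}$ to $C_{G_2}$, and $h$ increases with $v$. We show that $h$ also increases with $u$.

Fix $v,v'$, put $y'=-\log v'$, and set $p_1(x)=G_1(\log(x/y))$ and $p_2(x)=G_2(\log(x/y'))$. We have

$$\partial_uC_G=e^{x-\ell}G(\log(x/y)),\qquad \ell-x=\int_x^\infty[1-G(\log(s/y))]\,ds .$$

Hence $h(u,v)\le v'$ if and only if

$$\Gamma(x):=\log\frac{p_2(x)}{p_1(x)}+\int_x^\infty(p_2-p_1)\ge0 .$$

The derivative of $G_1^{-1}\circ G_2$ is at least one, so $\{p_2\ge p_1\}$ is an upper interval. On this interval $\Gamma\ge0$.

Off this interval, put $r_j(p)=g_j(G_j^{-1}(p))/p$. Dispersion and log-concavity give $r_2(p_2)\ge r_1(p_2)\ge r_1(p_1)$, so

$$\Gamma'(x)=\frac{r_2(p_2)-r_1(p_1)}x+p_1-p_2>0 .$$

Thus $\{\Gamma\ge0\}$ is an upper interval in $x$, that is, a lower interval in $u$. This proves that $h$ increases with $u$. ∎

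The corollary applies to two standard families, in both of which $g$, and hence $G$, is log-concave.

- For the Hüsler–Reiss family, $Z\sim N(-a^2/2,a^2)$. So $I$ decreases with $a$.
- For the Galambos family, $G(z)=1-(1+e^{\theta z})^{-1-1/\theta}$ and $g(G^{-1}(p))=(1+\theta)\bar p\,(1-\bar p^{\,\theta/(1+\theta)})$. So $I$ increases with $\theta$.

The corollary also covers copulas that are not TP2. As $\varepsilon\to0$ we have $\varepsilon\,c_G(e^{-\varepsilon x},e^{-\varepsilon y})\to g(\log(x/y))/y$, so TP2 forces the density $g$ to be log-concave. We assume this only of the distribution function $G_1$.

## 4 From Entropy Ordering to Majorization

We now strengthen the conclusion. Table 1 contains the eight families of Tenzer and Elidan [2013], followed by the Plackett family.

| Family | CDF | Range | $\theta_0$ |
|---|---|---|---|
| Normal | $\Phi_\theta(\Phi^{-1}(u),\Phi^{-1}(v))$ | $(-1,1)$ | 0 |
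| FGM | $uv(1+\theta\bar u\bar v)$ | $[-1,1]$ | 0 |
| AMH | $uv/(1-\theta\bar u\bar v)$ | $[-1,1]$ | 0 |
| Gumbel–Barnett | $uv\,e^{-\theta\log u\log v}$ | $[0,1]$ | 0 |
| Frank | $-\frac1\theta\log\left(1-\frac{(1-e^{-\theta u})(1-e^{-\theta v})}{1-e^{-\theta}}\right)$ | $\mathbf R$ | 0 |
| Clayton | $(u^{-\theta}+v^{-\theta}-1)_+^{-1/\theta}$ | $(-1,\infty)$ | 0 |
| Joe | $1-(\bar u^\theta+\bar v^\theta-\bar u^\theta\bar v^\theta)^{1/\theta}$ | $[1,\infty)$ | 1 |
| Gumbel | $\exp\{-[(-\log u)^\theta+(-\log v)^\theta]^{1/\theta}\}$ | $[1,\infty)$ | 1 |
| Plackett | solves $C(1-u-v+C)=\theta(u-C)(v-C)$ | $(0,\infty)$ | 1 |

Table 1: The families of Theorem 4.2. The value $\theta_0$ gives independence, as a limit where necessary.

### 4.1 Every Convex Functional Is Monotone

We use a classical fact [Blackwell, 1953].

**Observation 4.1:** If $C$ is a garbling of a copula $D$ with density $d$, then $c\preceq d$. Indeed, $c(u,V')=E[d(u,V)\mid V']$ for almost every $u$, and Jensen's inequality applies.

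To construct a garbling, it is enough to find a probability kernel $\mu_v$ such that

$$\partial_vC(u,v)=\int\partial_vD(u,t)\,\mu_v(dt)\qquad\text{and}\qquad\int_0^1\mu_v\,dv\ \text{ is uniform.} \tag{3}$$

One then draws $V'$ uniformly, draws $V$ from $\mu_{V'}$, and draws $U$ given $V$ according to $D$.

**Theorem 4.2:** For each family in Table 1, if $\theta_1$ lies between $\theta_0$ and $\theta_2$, then

$$c_{\theta_1}\preceq c_{\theta_2}.$$

For the eight families other than Gumbel, $C_{\theta_1}$ is moreover a garbling of $C_{\theta_2}$.

The normal case is known [Joe, 1987], and the FGM case is elementary.

**Proof:** Independence is a garbling of every copula, so assume that $\theta_1$ lies strictly between $\theta_0$ and $\theta_2$. Put $\kappa=\theta_1/\theta_2$.

For the normal family, replace the second normal score $Y$ by $\kappa Y+\sqrt{1-\kappa^2}\,Z$, where $Z$ is an independent standard normal.

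For FGM and AMH, let $g(v)=1-\kappa\bar v$. For Gumbel–Barnett, let $g(v)=v^\kappa$. In all three cases $v/g(v)$ is a distribution function, and substitution shows that

$$C_{\theta_1}(u,v)=C_{\theta_2}(u,g(v))\cdot\frac v{g(v)} .$$

Following the maximum construction of Khoudraji [1995], take $V'=\max(g^{-1}(V),Z)$. Here $Z$ is independent with distribution function $v/g(v)$, and $g^{-1}=0$ below $g(0)$.

The Plackett family is treated in Lemma 4.4. The Clayton, Frank, Joe and Gumbel families are treated in Lemmas 6.2–6.4 of the Appendix. ∎

All nine families are PQD ordered [Nelsen, 2007; Joe, 1997], which gives the following.

**Corollary 4.3:** In each family of Table 1, on each side of independence, every $f$-divergence from independence increases with $|\rho_s|$. This includes mutual information, total variation, the Hellinger distance and $\chi^2$. The same therefore holds for the Rényi divergences of all positive orders.

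### 4.2 The Plackett Family

The key observation is that the Plackett density is an average of Poisson kernels of hyperbolic three-space (see Stoll [2016] for this kernel). The garbling then comes from a mean value property.

**Lemma 4.4:** Theorem 4.2 holds for the Plackett family.

**Proof:** Since $c_{1/\theta}(u,v)=c_\theta(u,\bar v)$, we may assume $1<\theta_1<\theta_2$. Put $x=2u-1$, $y=2v-1$ and $r=(\theta-1)/(\theta+1)$. The density is

$$c_\theta(u,v)=\frac{\theta[1+(\theta-1)(u+v-2uv)]}{\{[1+(\theta-1)(u+v)]^2-4\theta(\theta-1)uv\}^{3/2}}=\frac{(1-r^2)(1-rxy)}{[(1-rxy)^2-r^2(1-x^2)(1-y^2)]^{3/2}} .$$

Write $r=2R/(1+R^2)$ with $R\in(0,1)$, so that $R$ increases with $\theta$. For $\xi$ on the unit sphere of $\mathbf R^3$ and $|z|<1$, let

$$P_\xi(z)=\left(\frac{1-|z|^2}{|z-\xi|^2}\right)^2 .$$

For a unit vector $\eta$ we have $P_\xi(R\eta)=(1-r^2)/(1-r\,\xi\cdot\eta)^2$. If $\xi_3=x$ and $\eta_3=y$, then $\xi\cdot\eta=xy+\sqrt{(1-x^2)(1-y^2)}\cos\omega$, where $\omega$ is the difference of longitudes. Also,

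$$\frac1{2\pi}\int_0^{2\pi}\frac{d\omega}{(a-b\cos\omega)^2}=\frac a{(a^2-b^2)^{3/2}}\qquad(a>|b|).$$

Hence $c_\theta(u,v)$ is the average of $P_\xi(R\eta)$ over the circle $\xi_3=x$, for any unit vector $\eta$ with $\eta_3=y$.

Direct differentiation gives

$$(1-|z|^2)\Delta P_\xi+2z\cdot\nabla P_\xi=0 .$$

This operator is smooth, rotation invariant and uniformly elliptic on the ball $|z|\le R_2$. Start its diffusion at $R_1\eta$, and let $M(\eta,\cdot)$ be the law of the direction in which it exits that ball. Optional stopping gives

$$P_\xi(R_1\eta)=\int P_\xi(R_2\eta')\,M(\eta,d\eta'). \tag{4}$$

Let $\mu_v$ be the law of $(1+\eta_3')/2$ when $\eta_3=2v-1$. This is well defined by rotation invariance. Averaging (4) over the circle gives

$$c_{\theta_1}(u,v)=\int c_{\theta_2}(u,t)\,\mu_v(dt).$$

Rotation invariance also shows that $M$ preserves the uniform law on the sphere. The third coordinate of that law is uniform on $[-1,1]$, so both parts of (3) hold. ∎

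### 4.3 TP2 Alone Does Not Give Majorization

Theorem 4.2 cannot be deduced from the hypotheses of Tenzer and Elidan. For $0\le\theta\le1/5$, let $c_\theta$ be constant on the cells of the $3\times3$ grid, with values

$$\frac38\begin{pmatrix}5&2+\theta&1-\theta\\2+\theta&4-2\theta&2+\theta\\1-\theta&2+\theta&5\end{pmatrix}.$$

All adjacent minors are nonnegative, so $c_\theta$ is TP2. The cumulative sums increase with $\theta$, so the family is PQD ordered. Yet $\int c_\theta^2=(84-4\theta+10\theta^2)/64$ strictly decreases.

## 5 Summary and Future Work

We found the exact conditions under which increasing dependence cannot lower mutual information: SI for the regression dependence order, and TP2 for the supermodular order. We also proved majorization for nine standard families. As a result, ranking edges by Spearman's $\rho_s$ agrees with ranking them by mutual information in the Plackett, Galambos and Hüsler–Reiss families.

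Our necessary conditions concern comparison with all larger copulas. A particular family can be monotone without them, as the Plackett family shows for TP2. It remains open to find one structural condition that explains all of Theorem 4.2, and to extend that theorem to higher dimensions.

## 6 Appendix

This appendix completes the proof of Theorem 4.2. For $a>0$, let $\mathcal S_a$ be the class of functions $s\mapsto E(1+\Lambda s)^{-a}$ on $(0,\infty)$, where $\Lambda\ge0$ is a random variable. The following facts belong to the theory of generalized gamma convolutions [Bondesson, 1992]. We include their proof.

**Lemma 6.1:** We have $\mathcal S_a\mathcal S_b\subset\mathcal S_{a+b}$. For $0<\kappa<1$,

$$(1+s^\kappa)^{-a}\in\mathcal S_{\kappa a},\qquad\frac{1-s^\kappa}{1-s}\in\mathcal S_{1-\kappa}.$$

**Proof:** The members of $\mathcal S_a$ are the Laplace transforms of $\Lambda\gamma_a$, where $\gamma_a$ is an independent gamma variable of shape $a$. For independent variables, $\Lambda\gamma_a+\Lambda'\gamma_b$ has the law of $(B\Lambda+(1-B)\Lambda')\gamma_{a+b}$, with $B\sim\mathrm{Beta}(a,b)$. This proves the product rule.

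Next consider

$$F_+(s)=\frac d{ds}\log(1+s^\kappa),\qquad F_-(s)=-\frac d{ds}\log\frac{1-s^\kappa}{1-s}.$$

Both are analytic off $(-\infty,0]$. They are $O(|s|^{\kappa-1})$ at zero and $O(1/|s|)$ at infinity. Cauchy's formula gives

$$F_\pm(s)=\int_0^\infty\frac{\omega_\pm(t)}{s+t}\,dt,\qquad\omega_\pm(t)=\frac{\kappa\sin\pi\kappa}\pi\,\frac{t^{\kappa-1}}{|1\pm t^\kappa e^{i\pi\kappa}|^2}\ge0 .$$

The total masses of $\omega_\pm$ are $\lim_{s\to\infty}sF_\pm(s)$, namely $\kappa$ and $1-\kappa$. So each function in the statement has the form

$$f(s)=\exp\Big\{-\int\log(1+s/t)\,\omega(t)\,dt\Big\},$$

where $\int\omega$ is the claimed index.

Approximate $1/t$ from below by simple functions. By the product rule, the resulting functions lie in the claimed class, and they converge to $f$. Since $f(0+)=1$, their mixing laws are tight. Any weak limit point represents $f$. ∎

**Lemma 6.2:** Theorem 4.2 holds for the Frank and Joe families, and for the Clayton family with $\theta>0$.

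**Proof:** Reflection in $v$ changes the sign of the Frank parameter, so assume $\theta_0<\theta_1<\theta_2$. Differentiation gives

$$\partial_vC_\theta(u,v)=n_\theta(v)\,q_\theta(u)\,\big(1+\lambda_\theta(v)\tau(u)^\theta\big)^{-a_\theta},$$

where $n_\theta>0$ and the other terms are as follows.

| Family | $\tau$ | $q_\theta$ | $\lambda_\theta$ | $a_\theta$ |
|---|---|---|---|---|
| Clayton | $1/u$ | $1$ | $v^\theta/(1-v^\theta)$ | $1+1/\theta$ |
| Frank | $e^{-u}$ | $1-\tau^\theta$ | $(1-e^{-\theta v})/(e^{-\theta v}-e^{-\theta})$ | $1$ |
| Joe | $\bar u$ | $1-\tau^\theta$ | $\bar v^{-\theta}-1$ | $1-1/\theta$ |

Write subscripts $1,2$ for $\theta_1,\theta_2$, and put $\kappa=\theta_1/\theta_2$ and $s=\tau(u)^{\theta_2}$. In each case $\lambda_\theta$ is a bijection from $(0,1)$ onto $(0,\infty)$, and

$$a_2=\kappa a_1+1-\kappa .$$

The ratio $q_1/q_2$ is either $1$ or $(1-s^\kappa)/(1-s)$, so it lies in $\mathcal S_{1-\kappa}$. By Lemma 6.1,

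$$\frac{q_1}{q_2}\,(1+\lambda_1(v)s^\kappa)^{-a_1}=E(1+\Lambda_vs)^{-a_2},\qquad\Lambda_v=B\lambda_1(v)^{1/\kappa}\Lambda+(1-B)\Lambda',$$

where $B,\Lambda,\Lambda'$ do not depend on $v$. Here $\Lambda>0$ almost surely, because $(1+s^\kappa)^{-a_1}$ vanishes at infinity. The first part of (3) therefore holds with

$$\mu_v(dt)=\frac{n_1(v)}{n_2(t)}\,P\big(\lambda_2^{-1}(\Lambda_v)\in dt\big).$$

Letting $u\uparrow1$ shows that $\mu_v$ has mass one.

Let $\nu=\int_0^1\mu_v\,dv$. Integrating over $v$ gives

$$\int\partial_vC_{\theta_2}(u,t)\,\nu(dt)=u=\int_0^1\partial_vC_{\theta_2}(u,t)\,dt .$$

A measure on $(0,\infty)$ is determined by its finite integrals of $(1+\lambda s)^{-a}$ for $s$ in an interval. This follows by applying uniqueness of Laplace transforms twice to

$$(1+\lambda s)^{-a}=\frac{\lambda^{-a}}{\Gamma(a)}\int_0^\infty x^{a-1}e^{-x/\lambda}e^{-sx}\,dx .$$

Hence $\nu$ is uniform, and (3) holds. ∎

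**Lemma 6.3:** Theorem 4.2 holds for the Clayton family with $-1<\theta<0$.

**Proof:** Put $a=-1/\theta>1$. Then

$$P(V\le v\mid U=u)=\big(1-(1-v^{1/a})u^{-1/a}\big)_+^{a-1}.$$

So $(1-V^{1/a})^a=Ue^{-N_a}$, where $N_a=-a\log B$ and $B\sim\mathrm{Beta}(1,a-1)$ is independent of $U$. Gauss's integral for the digamma function gives

$$Ee^{-sN_a}=\frac{\Gamma(1+as)\Gamma(a)}{\Gamma(a+as)}=\exp\Big\{-\int_0^\infty(1-e^{-sx})\frac{e^{-x/a}-e^{-x}}{x(1-e^{-x/a})}\,dx\Big\}.$$

The Lévy density in this formula increases with $a$. For $a_1>a_2$, the variable $N_{a_1}$ thus has the law of $N_{a_2}+N'$, with $N'\ge0$ independent. The garbling is defined by

$$(1-V'^{\,1/a_1})^{a_1}=(1-V^{1/a_2})^{a_2}e^{-N'}.\qquad ∎$$

**Lemma 6.4:** For the Gumbel family, $1<\theta_1<\theta_2$ implies $c_{\theta_1}\preceq c_{\theta_2}$.

**Proof:** Every $\phi$ in Definition 2.6 is an increasing limit of piecewise linear convex functions, and these can be smoothed with uniformly small error. So we may assume that $\phi$ is smooth and that $\phi''$ has compact support. We show that $\int\phi(c_\theta)$ decreases with $\alpha=1/\theta$, by reducing the claim to a pointwise inequality.

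**Coordinates.** Put $k=\theta-1$. For $(t,z)\in\mathbf R^2$, let

$$r=e^t,\quad m=r+k,\quad\delta=\tanh z,\quad\sigma=1-\delta^2,\quad w_\pm=(1\pm\delta)/2,$$

$$b(z)=w_+^\alpha+w_-^\alpha-1,\qquad\eta(z)=-w_+\log w_+-w_-\log w_- .$$

Then $\eta'=-z\sigma$. Write $\beta=-b'$, $b_0=b(0)$ and $\eta_0=\eta(0)=\log2$.

Parametrize the unit square by $-\log u=rw_+^\alpha$ and $-\log v=rw_-^\alpha$. In the coordinates $(t,z)$, the Gumbel and independence copulas have densities

$$p=\tfrac\alpha2\,rme^{-r}\sigma,\qquad q=2\alpha r^2(\sigma/4)^\alpha e^{-r(1+b)} .$$

Thus $c=p/q$ and

$$\nabla\log c=(L,\,-2\alpha k\delta-r\beta),\qquad L=rb-k/m .$$

Differentiation at fixed $(t,z)$ gives

$$\partial_\alpha p=-\operatorname{div}(p\zeta),\quad\zeta=(\theta/m,0),\qquad\partial_\alpha q=-\operatorname{div}(q\xi),\quad\xi=(\eta,-\theta z).$$

The second identity is the continuity equation, since $\xi$ is the derivative of $(t,z)$ in $\alpha$ at fixed $(u,v)$.

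**Reduction to a pointwise inequality.** Let $\Psi=\frac\alpha2\lambda re^{-r}z\sigma$, with a constant $\lambda$ to be chosen. The field $J_0=(\partial_z\Psi,-\partial_t\Psi)$ has zero divergence. Put

$$J=p(\xi-\zeta)+J_0=\tfrac\alpha2re^{-r}\sigma\,(A,\,-Nz),$$

$$A=m\eta-\theta+\lambda(1-2z\delta),\qquad N=\theta m+\lambda(1-r).$$

The functions $g_1=\phi'(c)$ and $g_2=\phi(c)-c\phi'(c)$ are bounded, and $\nabla g_2=-c\nabla g_1$. Therefore

$$\partial_\alpha[q\phi(c)]=g_1\partial_\alpha p+g_2\partial_\alpha q=-\operatorname{div}\big[g_1(p\zeta-J_0)+g_2q\xi\big]-\phi''(c)\,J\cdot\nabla c .$$

The left side is integrable on $\mathbf R^2$, locally uniformly in $\alpha$. The field in brackets is integrable, so its divergence contributes nothing in the limit when we integrate against cutoffs whose gradients tend uniformly to zero. It is thus enough to prove $J\cdot\nabla c\ge0$. By symmetry in $z$, this amounts to

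$$AL+Nz(2\alpha k\delta+r\beta)\ge0\qquad(z\ge0). \tag{5}$$

**Choice of $\lambda$.** Let $r_0>0$ solve $r_0m_0b_0=k$, where $m_0=r_0+k$. Since $b_0=2^{\alpha k}-1$ and $0<\alpha k<1$, we have $\alpha k\eta_0\le b_0\le\alpha k$. Hence $\theta\le r_0m_0\le\theta/\eta_0$. It follows that $r_0\ge1$ and $\theta\le m_0\le\theta/\eta_0$.

Set $\lambda=\theta-m_0\eta_0$. Then

$$0\le\lambda\le\theta/2,\qquad N\ge(\theta-\lambda)m\ge\theta\eta_0m,\qquad A=m\eta-m_0\eta_0-2\lambda z\delta .$$

**Three estimates.** For $z\ge0$,

$$\eta_0-\eta\le z\delta/2,\qquad\beta\ge\alpha\delta b,\qquad\eta\,(b_0-b)\le\eta_0z\beta. \tag{6}$$

The first holds because $\eta_0-\eta=\int_0^\delta\operatorname{artanh}s\,ds$ and the integrand is convex.

For the second, note that $\beta=\alpha[(1+b)\delta-(w_+^\alpha-w_-^\alpha)]$. The function $w_+^\alpha-w_-^\alpha$ is convex in $\delta\in[0,1]$ with endpoint values $0$ and $1$, so it is at most $\delta$.

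For the third, write

$$\frac\beta\eta=2^{1-\alpha}\alpha\,\frac{\sinh((1-\alpha)z)}z\,(\cosh z)^{1-\alpha}\cdot\frac{z\sigma}\eta .$$

Since $\eta(z)=\int_z^\infty s\,\sigma(s)\,ds$, the last factor is the hazard rate of the log-concave function $z\sigma$. So every factor increases with $z$, and

$$b_0-b=\int_0^z\beta\le\frac{\beta(z)}{\eta(z)}\int_0^z\eta\le\frac{\eta_0z\beta}\eta .$$

**Proof of (5).** The second term of (5) is nonnegative, so suppose $AL<0$. If $r\le r_0$, then $A\le\eta_0(m-m_0)\le0$ and $L\le rb_0-k/m\le0$. We must therefore have $r>r_0$, and so $m>m_0$ and $rb_0>k/m$.

If $A>0>L$, then $A\le r\eta$ and $-L\le r(b_0-b)$. By (6) and $N\ge\eta_0r$,

$$-AL\le\eta_0r^2z\beta\le Nzr\beta .$$

If $A<0<L$, then $-A\le m(\eta_0-\eta)+\theta z\delta\le z\delta(m/2+\theta)$ and $L\le rb$. Using $\theta b\le k$, $N\ge\theta m/2$ and (6),

$$-AL\le z\delta\Big(\frac{mrb}2+km\Big)=\frac{\theta m}2\,z\,(2\alpha k\delta+r\alpha\delta b)\le Nz(2\alpha k\delta+r\beta).$$

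This proves (5). ∎
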